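# Quadratic Gaussian Privacy Games with a Secret Key: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—The quadratic Gaussian privacy game is played on $n$ independent samples, with a secret key shared by the sender and the receiver. The receiver and the malicious agent have the same side information, which the sender does not observe. One key bit attains the value of a semidefinite program, and no key of entropy $o(\sqrt n)$ does asymptotically better. Unless that value is already the sender's ideal cost, the ideal cost can be approached if and only if the key entropy grows faster than $\sqrt n$. When the sender observes one scalar per sample, the limiting cost for a key of entropy $\kappa\sqrt n$ is found exactly.

## I. Introduction

A sensor that reports a state $x$ also reveals something about any private variable $w$ correlated with it. Farokhi, Sandberg, Shames, and Cantoni [1] model this conflict as a game between a sender, a receiver, and a malicious agent, and construct an equilibrium with linear policies. Nonlinear policies cannot improve on the best linear one [2], [3]. In this game, however, the receiver knows nothing that the malicious agent does not. We ask how large an advantage the receiver needs before the equilibrium can be beaten.

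To measure the advantage, we give the sender and the receiver a key of entropy $b$ for a block of $n$ samples. Both listeners observe the same side information $z$. As in the policy class of [1], the message does not depend on the realization of $z$. The sender's *regret* is its cost per sample in excess of the ideal, in which the receiver learns all that the sender knows and the malicious agent gains nothing. We prove the following.

- One key bit achieves a regret $L^{(1)}$ given by a semidefinite program, and every policy has regret at least $L^{(1)}-C(b+1)/\sqrt n$. If $z$ is a noisy measurement of the state, then $L^{(1)}$ is the regret of the keyless game, so $o(\sqrt n)$ key bits are asymptotically worthless.
- If $L^{(1)}>0$ and $b=\kappa\sqrt n$, the asymptotic improvement on $L^{(1)}$ is $\Theta(\kappa)$ for small $\kappa$, and the remaining regret is $\exp(-\Theta(\kappa^2))$ for large $\kappa$.
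- If the sender observes one scalar per sample, we find the limiting regret for every $\kappa$ and every privacy ratio.

Measuring the secrecy of a cipher by the eavesdropper's distortion goes back to Yamamoto [4]. Without side information, an arbitrarily slowly growing key suffices for discrete sources [5], and one bit, used to flip a sign, suffices for symmetric sources under quadratic loss [6]. Schieler and Cuff [7] observe that such schemes fail against an informed adversary, and they determine key rates when information is disclosed to the adversary. Song, Cuff, and Poor [8] show that strictly less noisy side information at the receiver can replace the key. These first-order results do not distinguish among keys of length $o(n)$. To our knowledge, no lower bound of order $\sqrt n$ was known for distortion-based privacy with common side information.

Terms of order $\sqrt n$ are familiar from channel coding [9], wiretap coding [10], and key agreement [11], where the converses start from a decoding or statistical secrecy requirement. Here nobody has to decode anything and only conditional means matter, so the lower bounds need a different argument. They are our main contribution. The constructions adapt known ideas: the sign flip of [6], and Wyner's randomized encoding [12] analysed by soft covering, as in [8].

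Section II states the game. Section III proves the bounds. Section IV evaluates them on the example of [1], and Section V concludes.

## II. Problem Formulation

Let $s\in\mathbb R^d$ be what the sender observes in one sample. The game of [1] has $s=(x,w)$. Other choices cover a sender that observes only one of the two variables, as in [3].

**Assumption 1.** The vectors $s,x,w,z$ are jointly Gaussian with zero mean, and $(s,z)$ has a positive-definite covariance matrix.

The columns of $(S,X,W,Z)$ are $n$ independent copies of $(s,x,w,z)$, and $S_j$ is the $j$th row of $S$. Norms and inner products of matrices are Frobenius. Logarithms are natural, and $\Phi$ and $\varphi$ are the standard normal distribution function and density. Positive constants $c,C$ depend only on the law of $(s,x,w,z)$ and the privacy ratio $\delta\ge0$. They may change from line to line.

### A. Receiver

The receiver knows the message $y$, the side information $Z$, and the key $k$. Its best response is $\hat X=\mathbb E\{X|y,k,Z\}$.

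### B. Malicious Agent

The malicious agent knows the sender's policy but not the key. Its best response is $\hat W=\mathbb E\{W|y,Z\}$.

### C. Sender

A policy consists of the law of a discrete key $k$, independent of $(S,X,W,Z)$, and a kernel $\gamma(\cdot|S,k)$ that generates $y$. The dimension of $y$ and the use of private randomness are unrestricted. The sender's cost is
$$\tfrac1n\mathbb E\{\|X-\hat X\|^2-\delta\|W-\hat W\|^2\}.$$

### D. Equilibrium

As in [1], the sender commits first, so its equilibrium cost is the infimum of this expression.

**Definition 1.** The *regret* of a policy is its cost minus the ideal cost
$$\mathbb E\|x-\mathbb E\{x|s,z\}\|^2-\delta\,\mathbb E\|w-\mathbb E\{w|z\}\|^2 .$$
The infimum of the regret over policies with $H(k)\le b$ is denoted by $L_n(b)$.

Let $\hat S^R$ and $\hat S^M$ be the conditional means of $S$ for the two listeners, and put
$$P_i=\tfrac1n\mathbb E\{(S-\hat S^i)(S-\hat S^i)^\top\},\qquad \Xi=\operatorname{Cov}(s|z).$$
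Then $0\preceq P_R\preceq P_M\preceq\Xi$. Let $F_x$ and $F_w$ be the coefficients of $s$ in $\mathbb E\{x|s,z\}$ and $\mathbb E\{w|s,z\}$, and set $A=F_x^\top F_x$ and $B=F_w^\top F_w$. By orthogonality, the regret equals
$$f(P_R,P_M)=\operatorname{Tr}(AP_R)+\delta\operatorname{Tr}\big(B(\Xi-P_M)\big).\tag{1}$$

We now choose coordinates. Whiten $s$ and $z-\mathbb E\{z|s\}$, take a singular value decomposition, and add or delete components of $z$ that are independent noise. None of this affects (1), with $A$ and $B$ transformed accordingly. We may therefore assume that
$$Z=\Lambda^{1/2}S+N,\qquad \Lambda=\operatorname{diag}(\lambda_j)\succeq0,\qquad \Xi=\operatorname{diag}(\xi_j),\quad \xi_j=\frac1{1+\lambda_j}.$$
Here $S$ and $N$ are $d\times n$ matrices of independent standard normal entries, and $N$ is independent of $(S,y,k)$. The residual
$$e=S-\mathbb E\{S|Z\}=S-\Lambda^{1/2}\Xi Z=\Xi(S-\Lambda^{1/2}N)$$
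is independent of $Z$. Its estimates are $\hat e^i=\hat S^i-\Lambda^{1/2}\Xi Z$.

**Remark 1.** It is noted in [1] that the sender has no use for the realization of $z$ at equilibrium. With a key this is no longer so. A sender that could use $Z$ would reach zero regret by sending $y=ke$ with a uniform $k\in\{-1,1\}$. The restriction to kernels $\gamma(\cdot|S,k)$ is thus essential to our lower bounds.

## III. Main Results

We begin with the smallest keys. Define
$$L^{(0)}=\min_{0\preceq P\preceq \Xi}f(P,P)=\operatorname{Tr}(A\Xi)-\operatorname{Tr}\big[\Xi^{1/2}(A-\delta B)\Xi^{1/2}\big]_+ ,$$
where $[\cdot]_+$ is the positive part of a symmetric matrix, and
$$L^{(1)}=\min\{f(P_R,P_M):\ 0\preceq P_R\preceq P_M\preceq\Xi,\ \ \Lambda(P_M-P_R)=0\}.\tag{2}$$
The number $L^{(0)}$ is the known keyless value [1]–[3].

**Theorem 1.** For every $n$, $L_n(0)=L^{(0)}$ and $L_n(\log 2)\le L^{(1)}$. If $\ker\Lambda\subseteq\ker A$ or $\ker\Lambda\subseteq\ker B$, then $L^{(1)}=L^{(0)}$.

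*Proof.* Take a feasible pair in (2). Put $G=P_M-P_R$ and $\Sigma=P_M(I-\Lambda P_M)^{-1}$. The inverse exists because the eigenvalues of $\Lambda P_M$ are less than one. For invertible $P_M$ we have $\Sigma^{-1}=P_M^{-1}-\Lambda\succeq I$, and hence
$$G\preceq P_M\preceq\Sigma\preceq I,\qquad \Sigma(I+\Lambda\Sigma)^{-1}=P_M.$$
These relations extend to singular $P_M$ by continuity.

Using private randomness, the sender writes $S=U_0+U_1+U_2$. The summands are independent, with independent centred Gaussian columns of covariances $I-\Sigma$, $G$, and $\Sigma-G$. It sends $y=(U_0,kU_1)$, where $k$ is a uniform sign.

Since $\Lambda G=0$, the pair $(k,U_1)$ is independent of $(U_0,U_2,Z)$. By symmetry, $k$ is independent of $kU_1$. Hence $\hat S^M=\mathbb E\{S|U_0,Z\}$, whose error covariance is $\Sigma(I+\Lambda\Sigma)^{-1}=P_M$. Also $\hat S^R=\hat S^M+U_1$, whose error covariance is $P_M-G=P_R$. This proves $L_n(\log2)\le L^{(1)}$.

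When $G=0$ no key is used. Conversely, every keyless policy has $P_R=P_M$. Thus $L_n(0)=L^{(0)}$.

Finally, if $\ker\Lambda\subseteq\ker A$, then $AG=0$ and $f(P_R,P_M)=f(P_M,P_M)$. If $\ker\Lambda\subseteq\ker B$, then $BG=0$ and $f(P_R,P_M)=f(P_R,P_R)$. ∎

**Remark 2.** In the original coordinates, $\ker\Lambda$ is the kernel of $s\mapsto\mathbb E\{z|s\}$. So for $s=(x,w)$ we have $L^{(1)}=L^{(0)}$ whenever $z$ includes a measurement of $x$, or of $w$, in independent noise. This value is positive if $\delta>0$ and $x,w$ are correlated given $z$. Indeed, $f(P,P)=0$ forces $P_{xx}=0$ and $(\Xi-P)_{ww}=0$, and positive semidefiniteness then gives $\Xi_{xw}=0$.

The lower bounds rest on the malicious agent's logarithmic loss in guessing the key,
$$\ell=-\log \mathbb P\{k|y,Z\}\ge0 .$$
Its gradient in $Z$ measures the disagreement between the two listeners, while its mean stays small under perturbations of $Z$.

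**Lemma 2.** Fix a policy with $H(k)\le b$, and let $\mathbb P$ be the law of $(S,y,k,Z)$.

(i) For fixed $(y,k)$, each map $Z\mapsto\Lambda^{1/2}\hat S^i$ is the gradient of a smooth convex function. The Jacobian of $\hat S^i_j$ in $Z_j$ is $\sqrt{\lambda_j}$ times listener $i$'s conditional covariance of $S_j$. Moreover,
$$\nabla_Z\ell=-\Lambda^{1/2}(\hat S^R-\hat S^M).$$

(ii) Every law $\mathbb Q$ of $(S,y,k,Z)$ under which $k$ keeps its marginal satisfies $\mathbb E_{\mathbb Q}\,\ell\le b+D(\mathbb Q\|\mathbb P)$.

*Proof.* For $U=y$ or $U=(y,k)$, define
$$F_U(Z)=\log\int\exp\big(\langle Z,\Lambda^{1/2}S'\rangle-\tfrac12\|\Lambda^{1/2}S'\|^2\big)\,\mathbb P(\mathrm dS'|U).$$
This function is finite, smooth, and convex. Its gradient and Hessian are the mean and covariance of $\Lambda^{1/2}S$ given $(U,Z)$. Bayes' rule gives $\ell=-\log\mathbb P\{k|y\}+F_y-F_{y,k}$, which proves (i).

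For (ii), $\mathbb E_{\mathbb Q}\ell$ is the sum of $H_{\mathbb Q}(k|y,Z)$ and the conditional divergence between the two laws of $k$ given $(y,Z)$. The first term is at most $b$. The second is at most $D(\mathbb Q\|\mathbb P)$ by the chain rule. ∎

**Theorem 3.** For all $n\ge1$ and $b\ge0$,
$$L_n(b)\ge L^{(1)}-C\,\frac{b+1}{\sqrt n}.\tag{3}$$
If $L^{(1)}>0$, then also
$$L_n(b)\ge c\exp(-Cb^2/n)\qquad\text{whenever } b\le cn.\tag{4}$$

*Proof.* We first show that (2) is stable:
$$0\preceq P_R\preceq P_M\preceq\Xi+\varepsilon I,\quad \|\Lambda(P_M-P_R)\|\le\varepsilon\quad\Longrightarrow\quad f(P_R,P_M)\ge L^{(1)}-C\varepsilon.\tag{5}$$
Let $G=P_M-P_R$, and let $\Pi$ be the orthogonal projection onto $\ker\Lambda$. Then $\|G-\Pi G\Pi\|\le C\varepsilon$. Since $\Xi\succ0$, the pair $(P_R,\,P_R+\Pi G\Pi)/(1+C\varepsilon)$ is feasible in (2) for a suitable $C$. It lies within $O(\varepsilon)$ of $(P_R,P_M)$, and $f$ is affine. This proves (5).

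*Proof of (3).* Fix a policy and put $\Delta=\hat S^R-\hat S^M$. By orthogonality, $nG_{jl}=\mathbb E\langle S_l,\Delta_j\rangle$ and $\mathbb E\|\Delta_j\|^2\le n$. Fix any $l$ and any $j$ with $\lambda_j>0$, and let
$$\bar S_l=S_l/\|S_l\|,\qquad T=\langle N_j,\bar S_l\rangle .$$
The variable $T$ is standard normal and independent of $(S,y,k)$ and of the remaining components of $N$.

The two laws with densities $\exp(\pm T-\frac12)$ with respect to $\mathbb P$ preserve the marginal of $k$, and each has divergence $\frac12$ from $\mathbb P$. Lemma 2(ii) gives
$$\mathbb E\{\ell|T|\}\le\mathbb E\{\ell\cosh T\}\le\exp(\tfrac12)(b+\tfrac12)\le 2b+1 .$$
Gaussian integration by parts in $T$ and Lemma 2(i) give
$$\mathbb E\{\ell T\}=-\sqrt{\lambda_j}\,\mathbb E\langle\bar S_l,\Delta_j\rangle.$$
Also, $\mathbb E(\|S_l\|-\sqrt n)^2\le \mathbb E(\|S_l\|^2-n)^2/n=2$. Writing $S_l=\sqrt n\,\bar S_l+(\|S_l\|-\sqrt n)\bar S_l$ and using Cauchy–Schwarz, we obtain
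$$n|G_{jl}|\le (2b+1)\sqrt{n/\lambda_j}+\sqrt{2n}.$$
Thus $\|\Lambda G\|\le C(b+1)/\sqrt n$, and (5) yields (3).

*Proof of (4).* The case $b=0$ follows from Theorem 1, so let $b>0$. Fix a policy with regret $L$. Keep the policy, but replace $Z$ by $Z^t=\Lambda^{1/2}S+\sqrt{1+t}\,N$ with $t\ge0$. Let $P_R(t)$ and $P_M(t)$ be the optimal error covariances, and let $G(t)=P_M(t)-P_R(t)$. Since $Z^t$ can be simulated by adding noise to $Z$,
$$P_M(0)\preceq P_M(t)\preceq\big(I+\Lambda/(1+t)\big)^{-1}\preceq\Xi+tI .$$

The I-MMSE identity [13] states that, for a square-integrable $Y$ independent of $N$, the derivative of $I(Y;\sqrt\sigma Y+N)$ in $\sigma$ is half the minimum mean square error of estimating $Y$. Apply it conditionally to both terms of $I(k;Z^t|y)=I(S;Z^t|y)-I(S;Z^t|y,k)$. This gives
$$\frac{\mathrm d}{\mathrm dt}I(k;Z^t|y)=-\frac{n\operatorname{Tr}(\Lambda G(t))}{2(1+t)^2}.$$

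Let $\eta\le1/4$ be a small constant, assume $b\le n\eta^3/8$, and put $t_0=8b/(n\eta^2)\le\eta$. Since $0\le I(k;Z^t|y)\le b$, some $t\in[0,t_0]$ has $\operatorname{Tr}(\Lambda G(t))\le\eta^2$. As $0\preceq G(t)\preceq I$, it follows that $\|\Lambda G(t)\|\le C\eta$. By (5), we can fix $\eta$ so small that
$$f(P_R(t),P_M(t))\ge L^{(1)}/2.$$
The second term of $f(P_R(t),P_M(t))$ is at most $L$, because $P_M(t)\succeq P_M(0)$. So either $L\ge L^{(1)}/4$, and we are done, or $\operatorname{Tr}(AP_R(t))\ge L^{(1)}/4$.

In the second case, let $J=\|A^{1/2}(S-\hat S^R)\|^2/n$ be the loss of the original estimator. Then $\mathbb EJ\le L$, and $\mathbb EJ^2\le C$ by Jensen's inequality. Let $\rho$ be the density of the law of $\sqrt{1+t}\,N$ with respect to that of $N$. A Gaussian integral gives
$$\mathbb E\rho^4=\big[(1+t)^3(1-3t)\big]^{-nd/2}\le\exp(Cnt^2).$$
The original estimator can also be applied to $Z^t$. Hölder's inequality therefore gives
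$$L^{(1)}/4\le\mathbb E\{\rho J\}\le(\mathbb EJ)^{1/2}(\mathbb EJ^2)^{1/4}(\mathbb E\rho^4)^{1/4}\le C\sqrt L\,\exp(Cnt_0^2).$$
Substituting $t_0$ proves (4). ∎

Next we show that $\sqrt n$ is the right scale. Put
$$v_j=\frac{\lambda_j(\lambda_j+2)}{2(1+\lambda_j)^2},\qquad V=\sum_jv_j.$$
The number $v_j$ is the dispersion of a Gaussian channel with signal-to-noise ratio $\lambda_j$ [9]. For nonnegative weights $a=(a_R,a_M)$ and $\theta\ge0$, let
$$\psi_a(\theta)=\inf_{\tau\in\mathbb R}\{a_R\Phi(\tau)+a_M\Phi(-\tau-\theta)\},$$
and let $\check\psi_a$ be the greatest convex minorant of $\psi_a$ on $[0,\infty)$. Since $\psi_a$ is bounded and Lipschitz, $\check\psi_a$ is continuous and nonincreasing. The function $\psi_{(1,1)}(\theta)=2\Phi(-\theta/2)$ is convex, so
$$2\min(a_R,a_M)\,\Phi(-\theta/2)\le\check\psi_a(\theta)\le(a_R+a_M)\,\Phi(-\theta/2).\tag{6}$$

**Theorem 4.** Let $V>0$ and $a=(\operatorname{Tr}(A\Xi),\ \delta\operatorname{Tr}(B\Xi))$. For every $\kappa>0$,
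$$\limsup_{n\to\infty}L_n(\kappa\sqrt n)\le\check\psi_a(\kappa/\sqrt V).$$

*Proof.* Fix $\tau\in\mathbb R$ and $\theta\ge0$. We first achieve regret at most $a_R\Phi(\tau)+a_M\Phi(-\tau-\theta)+o(1)$ with a key that is uniform on $K=\lfloor\exp(\theta\sqrt{nV})\rfloor$ values.

*Step 1: the information density.* Let $r=(\|S_j\|)_j$. Writing $p$ for densities of $Z$, define
$$\iota(S,Z)=\log\frac{p(Z|S)}{p(Z|r)},\qquad \mu(r)=\mathbb E\Big\{\log\frac{p(Z|S)}{p(Z)}\,\Big|\,S\Big\}.$$
Direct calculation shows that $\mu(r)/n\to\frac12\sum_j\log(1+\lambda_j)>0$ in probability, and that
$$\log\frac{p(Z|S)}{p(Z)}-\mu(r)=\sum_j\xi_j\Big(\sqrt{\lambda_j}\langle S_j,N_j\rangle-\frac{\lambda_j}2(\|N_j\|^2-n)\Big).$$
The right side is a sum of $n$ independent, identically distributed terms with mean zero and variance $V$.

By rotational symmetry, $I(r;Z)=\sum_jI(r_j;\|Z_j\|^2)$. The variable $\|Z_j\|^2$ has variance $O(n)$, so its differential entropy is at most $\frac12\log n+C$. Given $r_j$, and for $n\ge3$, it is the sum of a $\chi^2_2$ variable and an independent variable, so its conditional entropy is bounded below. Thus $I(r;Z)=O(\log n)$. The negative part of a log-likelihood ratio has mean at most one, so $\mathbb E|\log(p(Z|r)/p(Z))|=O(\log n)$. Consequently,
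$$\frac{\iota(S,Z)-\mu(r)}{\sqrt{nV}}\ \Rightarrow\ \mathcal N(0,1).\tag{7}$$

*Step 2: the policy.* Let $O=(O_{k,l})_{k\le K,\,l\ge1}$ be a public family of independent random maps. Each applies independent Haar orthogonal matrices to the $d$ rows of its argument. The sender privately draws $l$ uniformly from $\{1,\dots,m\}$ and sends
$$y=O_{k,l}S,\qquad\text{where } m=\big\lceil\exp\big(\mu(r)+\tau\sqrt{nV}\big)\big\rceil .$$
We bound the regret averaged over $O$. Some fixed family then does at least as well.

The message reveals $r$, and hence $m$. Given $r$, it is uniform on a product of spheres and independent of $(O,k,l)$. Therefore, given $(r,y,k,l)$, the $Km$ *candidates* $O_{k',l'}^{-1}y$ are independent and uniform on this product. The candidate indexed by $(k,l)$ is $S$.

*Step 3: the receiver.* Put $\beta=n^{1/4}$. Consider the estimator that outputs the first candidate $S'$ with key $k$ and $\iota(S',Z)\ge\log m+\beta$, or $\mathbb E\{S|Z\}$ if there is none.

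A false candidate satisfies $\mathbb E\{\exp\iota(S',Z)|r,Z\}=1$. By Markov's inequality and the union bound, some false candidate passes with conditional probability at most $\exp(-\beta)$. The error then has norm at most $2\|S\|=2\|r\|$. Otherwise the error is zero or $e$, according as the true candidate passes or fails. Since $\|A^{1/2}e\|^2/n\to a_R$ in $L^1$, (7) gives
$$\operatorname{Tr}(AP_R)\le a_R\Phi(\tau)+o(1).$$

*Step 4: the malicious agent.* Let $\mathcal E=\{\iota(S,Z)\le\log(Km)-\beta\}$, and regard $g=e\mathbf 1_{\mathcal E}$ as a function of $(S,Z)$. We claim that
$$\mathbb E\|\mathbb E\{g|O,y,Z\}\|^2=o(n).\tag{8}$$

Let $\mathbb Q$ be the law under which $(O,y)$ is unchanged and $Z$ is drawn from $p(\cdot|r)$, independently of $(O,y)$ given $r$. Summing over all candidates, put
$$\rho=\frac1{Km}\sum_{S'}\exp\iota(S',Z),\qquad Y=\frac1{Km}\sum_{S'}g(S',Z)\exp\iota(S',Z).$$
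The true law of $(O,y,Z)$ has density $\rho$ with respect to $\mathbb Q$, and $\mathbb E\{g|O,y,Z\}=Y/\rho$.

Under $\mathbb Q$ and given $(r,Z)$, the summands of $Y$ are independent with mean $\mathbb E\{g|r,Z\}$. By the definition of $\mathcal E$, each has second moment at most $Km\exp(-\beta)\,\mathbb E\{\|e\|^2|r,Z\}$.

Row $j$ of $\mathbb E\{g|r,Z\}$ is invariant under the orthogonal maps that fix $Z_j$, so it is parallel to $Z_j$. Its mean square norm is therefore at most $\mathbb E\{\langle e_j,Z_j\rangle^2/\|Z_j\|^2\}=\xi_j\le1$. Hence
$$\mathbb E_{\mathbb Q}\|Y\|^2\le d+nd\exp(-\beta)=O(1).$$

The event $\{\rho>n^{-1/2}\}$ contributes at most $\sqrt n\,\mathbb E_{\mathbb Q}\|Y\|^2=O(\sqrt n)$ to (8). Its complement has true probability at most $n^{-1/2}$, so it contributes at most $(\mathbb E\|e\|^4)^{1/2}n^{-1/4}=O(n^{3/4})$. This proves (8).

Now write $e=g+e\mathbf 1_{\mathcal E^c}$. By (8), Jensen's inequality, and (7),
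$$\delta\operatorname{Tr}\big(B(\Xi-P_M)\big)=\frac\delta n\mathbb E\|B^{1/2}\hat e^M\|^2\le\frac\delta n\mathbb E\{\|B^{1/2}e\|^2\mathbf 1_{\mathcal E^c}\}+o(1)=a_M\Phi(-\tau-\theta)+o(1).$$

*Step 5: mixing.* Two policies can be mixed by a coin that is included in the key and announced in the message. The regrets average, and the key entropies average up to an additive $\log2$. With budget $\kappa\sqrt n$, we thus approach $\check\psi_a(\theta)$ for every $\theta<\kappa/\sqrt V$. Continuity completes the proof. ∎

The next theorem is a lower bound of the same form, with the same constant $V$. Let
$$\Omega=\operatorname{diag}\Big(\frac{v_j}{V\xi_j}\Big),\qquad\text{so that }\operatorname{Tr}(\Omega\Xi)=1 .$$

**Theorem 5.** Let $V>0$, and let $a_R,a_M\ge0$ satisfy $A\succeq a_R\Omega$ and $\delta B\succeq a_M\Omega$. For every $\kappa>0$,
$$\liminf_{n\to\infty}L_n(\kappa\sqrt n)\ge\check\psi_a(\kappa/\sqrt V).$$

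*Proof.* The idea is to move $Z$ along a line on which its position is nearly standard normal. Each listener's accuracy increases along this line, and the area between the two accuracy curves is paid for by the key.

Rows with $\lambda_j=0$ have no weight in $\Omega$ and can be treated as private randomness of the sender. So assume that all $\lambda_j>0$. Fix a sequence of policies with $H(k)\le\kappa\sqrt n$. Define
$$[Y,Y']=\tfrac1n\langle Y,\Omega Y'\rangle,\qquad q_i=[\hat e^i,\hat e^i].$$
Since $\mathbb Eq_i=\operatorname{Tr}(\Omega(\Xi-P_i))$, the regret satisfies
$$L\ge\mathbb E\{a_R(1-q_R)+a_Mq_M\}.\tag{9}$$
We write $\approx$ between real random variables whose difference tends to zero in $L^1$.

*Step 1: orthogonality holds pointwise.* This step is akin to overlap concentration in Bayesian inference [14]. Fix $i$ and $j$, and let $\Gamma$ be listener $i$'s conditional covariance of $S_j$. Gaussian integration by parts in $N_j$ and Lemma 2(i) give
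$$\mathbb E\{\langle N_j,S_j\rangle\langle S_j,\hat S^i_j\rangle\}=\sqrt{\lambda_j}\,\mathbb E\{S_j\Gamma S_j^\top\}\ge\sqrt{\lambda_j}\,\mathbb E\{\hat S_j^i\Gamma\hat S_j^{i\top}\}=\sqrt{\lambda_j}\,\mathbb E\langle S_j-\hat S^i_j,\hat S^i_j\rangle^2 .$$
The left side is $O(n^{3/2})$ by Cauchy–Schwarz.

Also, $\mathbb E\langle e_j,Z_j\rangle^2=n$, and $\langle\hat e^i_j,Z_j\rangle$ is a conditional mean of $\langle e_j,Z_j\rangle$. Hence
$$\mathbb E\langle\hat e^i_j,Z_j\rangle^2\le n,\qquad\mathbb E\langle e_j-\hat e^i_j,Z_j\rangle^2\le n.\tag{10}$$
Since $e-\hat e^i=S-\hat S^i$ and $\hat e^i=\hat S^i-\Lambda^{1/2}\Xi Z$, these bounds give $[e-\hat e^i,\hat e^i]\approx0$. Conditioning the case $i=M$ on $(y,k,Z)$ gives $[\hat e^R-\hat e^M,\hat e^M]\approx0$. Together with $[e,e]\approx1$, this yields
$$[e,\hat e^i]\approx q_i,\qquad 1-q_R\approx[e-\hat e^R,e-\hat e^R]\ge0,\qquad q_R-q_M\approx[\hat e^R-\hat e^M,\hat e^R-\hat e^M]\ge0.\tag{11}$$

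*Step 2: a line through $Z$.* As in Shannon's geometric analysis of the Gaussian channel [15], write
$$N_j=g_j\bar S_j+(\sqrt n+h_j/\sqrt2)\,u_j,$$
where $\bar S_j=S_j/\|S_j\|$ and $u_j$ is the unit vector along the component of $N_j$ orthogonal to $S_j$. The vector $\zeta=(g_j,h_j)_j\in\mathbb R^{2d}$ is independent of $\omega_0=(S,y,k,u_1,\dots,u_d)$, and its entries are independent. Each $g_j$ is standard normal, and $\sqrt n+h_j/\sqrt2$ has the $\chi_{n-1}$ law. By Stirling's formula, the density of $\zeta$ converges locally uniformly to the standard normal density.

The vector $o=V^{-1/2}(\sqrt{\lambda_j}\xi_j,\,-\lambda_j\xi_j/\sqrt2)_j$ has unit length. Write $\zeta=To+\zeta'$ with $\zeta'\perp o$, and put $\omega=(\omega_0,\zeta')$. Then
$$Z=Z^0+T\nu,\qquad \nu_j=V^{-1/2}\sqrt{\lambda_j}\,\xi_j\big(\bar S_j-\tfrac12\sqrt{\lambda_j}\,u_j\big),$$
where $Z^0$ and $\nu$ depend only on $\omega$. For fixed $\omega$, define
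$$\alpha_i(t)=\frac1{\sqrt{nV}}\big\langle\Lambda^{1/2}\nu,\ \hat S^i(Z^0+t\nu)-\Lambda^{1/2}\Xi Z^0\big\rangle,$$
and let $\ell(t)$ be the value of $\ell$ at $Z^0+t\nu$. By Lemma 2(i), each $\alpha_i$ is nondecreasing, and
$$\ell'(t)=-\sqrt{nV}\,\big(\alpha_R(t)-\alpha_M(t)\big).\tag{12}$$

We next identify $\alpha_i(T)$. Up to vectors whose norms are $O(n^{-1/2})$ in $L^2$,
$$e_j/\sqrt n=\xi_j(\bar S_j-\sqrt{\lambda_j}u_j),\qquad Z_j/\sqrt n=\sqrt{\lambda_j}\bar S_j+u_j .$$
To the same accuracy, therefore,
$$\sqrt{\lambda_j}\,\nu_j=\frac1{\sqrt{nV}}\Big(\frac{v_j}{\xi_j}\,e_j+\frac{\lambda_j^{3/2}\xi_j^2}2\,Z_j\Big).$$
Since $Z-Z^0=T\nu$ and $\|\nu\|$ is bounded, we have $\alpha_i(T)\approx\langle\Lambda^{1/2}\nu,\hat e^i\rangle/\sqrt{nV}$. Now (10) and (11) give $\alpha_i(T)\approx[e,\hat e^i]\approx q_i$.

Let $\bar\alpha_R$ be $\alpha_R$ clipped to $[0,1]$. Let $\bar\alpha_M$ be the minimum of $\bar\alpha_R$ and the clipped $\alpha_M$. Both functions are nondecreasing, and $0\le\bar\alpha_M\le\bar\alpha_R\le1$. By (11),
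$$\bar\alpha_i(T)\approx q_i\approx\alpha_i(T).\tag{13}$$

*Step 3: the key bounds the area.* Fix $m>0$. Let $\mathbb E_m$ denote expectation over $\omega$ when $\omega_0$ has its true law and $\zeta'$ is an independent standard normal vector in $o^\perp$, conditioned on $\|\zeta'\|\le m$.

Suppose in addition that $T$ is independent and uniform on a fixed bounded interval. For large $n$, the resulting law of $(\omega,T)$ has a uniformly bounded density with respect to the true law, and it preserves the marginal of $k$. Thus (13) and Lemma 2(ii) give
$$\mathbb E_m\int_{-m-1}^m|\alpha_i-\bar\alpha_i|\,\mathrm dt\to0,\qquad \mathbb E_m\int_{-m-1}^{-m}\ell(t)\,\mathrm dt\le\kappa\sqrt n+O(1).$$
As $\ell(m)\ge0$, (12) implies $\ell(t)\ge\sqrt{nV}\int_t^m(\alpha_R-\alpha_M)$. Averaging over $t\in[-m-1,-m]$ and using $\bar\alpha_R\ge\bar\alpha_M$, we obtain
$$\mathbb E_m\int_{-m}^m(\bar\alpha_R-\bar\alpha_M)\,\mathrm dt\le\frac\kappa{\sqrt V}+o(1).\tag{14}$$

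*Step 4: reduction to thresholds.* Below, $\varepsilon_m$ denotes quantities that do not depend on $n$ and vanish as $m\to\infty$. By (9), (13), and the convergence of the density of $\zeta$,
$$L\ge\mathbb E_m\int_{-m}^m\big(a_R(1-\bar\alpha_R)+a_M\bar\alpha_M\big)\varphi\,\mathrm dt-\varepsilon_m-o(1).$$
Include in $\mathbb E_m$ an independent variable $U$, uniform on $(0,1)$. Put
$$\tau_i=\inf\{t\in[-m,m]:\bar\alpha_i(t)>U\},$$
with $\tau_i=m$ if the set is empty. Then $\tau_R\le\tau_M$, and for almost every $t\in[-m,m]$ the value $\bar\alpha_i(t)$ is the probability over $U$ that $\tau_i<t$. So (14) reads $\mathbb E_m\{\tau_M-\tau_R\}\le\kappa/\sqrt V+o(1)$. Moreover,
$$\begin{aligned}L&\ge\mathbb E_m\{a_R\Phi(\tau_R)+a_M\Phi(-\tau_M)\}-\varepsilon_m-o(1)\\&\ge\mathbb E_m\{\check\psi_a(\tau_M-\tau_R)\}-\varepsilon_m-o(1)\\&\ge\check\psi_a(\kappa/\sqrt V)-\varepsilon_m-o(1).\end{aligned}$$
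The last line uses Jensen's inequality and the monotonicity and continuity of $\check\psi_a$. Let $n\to\infty$ and then $m\to\infty$. ∎

The first corollary holds for any observation $s$, and in particular for the game of [1].

**Corollary 6.** Suppose that $L^{(1)}>0$. For each $\kappa>0$, every limit point $L$ of $L_n(\kappa\sqrt n)$ satisfies
$$c\min(\kappa,1)\le L^{(1)}-L\le C\kappa,\qquad c\exp(-C\kappa^2)\le L\le C\exp\Big(-\frac{\kappa^2}{8V}\Big).$$
Moreover, for any sequence $b_n\ge\log2$:

(i) $L_n(b_n)\to L^{(1)}$ if and only if $b_n/\sqrt n\to0$;

(ii) $L_n(b_n)\to0$ if and only if $b_n/\sqrt n\to\infty$.

*Proof.* If $\Lambda=0$, then $(0,\Xi)$ is feasible in (2) and $L^{(1)}=0$. Hence $V>0$. The last three displayed inequalities follow from (3), (4), Theorem 4, and (6).

For the first, choose $\kappa_0$ so that the bound in Theorem 4 is at most $L^{(1)}/2$. Use the corresponding policy with probability $\min(1,\kappa/(2\kappa_0))$, and the one-bit policy otherwise. The key entropy is at most $\kappa\sqrt n/2+2\log 2$, and the regret is asymptotically at most $L^{(1)}-c\min(\kappa,1)$.

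The "if" part of (i) follows from Theorem 1 and (3). The other implications follow from the displayed bounds, by monotonicity of $L_n$ and passage to subsequences. ∎

In the next corollary the two asymptotic bounds meet.

**Corollary 7.** Let $V>0$ and $\kappa>0$.

(i) If $d=1$, then
$$\lim_{n\to\infty}L_n(\kappa\sqrt n)=\check\psi_{(A\Xi,\ \delta B\Xi)}\big(\kappa/\sqrt V\big).$$
When $A=\delta B$, this limit equals $2A\Xi\,\Phi\big(-\kappa/(2\sqrt V)\big)$.

(ii) For any $d$, if $A$ and $\delta B$ are positive definite, then every limit point of $L_n(\kappa\sqrt n)$ lies between $c\,\Phi(-\kappa/(2\sqrt V))$ and $C\,\Phi(-\kappa/(2\sqrt V))$.

*Proof.* For $d=1$ we have $\Omega=1/\Xi$, so Theorems 4 and 5 apply with the same weights. In (ii), Theorem 5 applies with some positive weights, and (6) gives the claim. ∎

**Remark 3.** Part (ii) includes the classical cipher problem $x=w=s$ with $\delta>0$. Under the hypotheses of (ii), asymptotic regret $\varepsilon$ requires, and is achieved with, $\kappa=(1+o(1))\sqrt{8V\log(1/\varepsilon)}$ as $\varepsilon\to0$. Corollary 7 does not cover $s=(x,w)$, where $A$ and $B$ are singular. For that case we have only the orders in Corollary 6.

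## IV. Numerical Example

Take the scalar example of [1], in which $x$ and $w$ have unit variance and correlation $0.8$. Let $s=(x,w)$ and $\delta=1$, and let $u$ be independent standard normal noise.

| Side information | No key, $L^{(0)}$ | From one bit to $o(\sqrt n)$ bits, $L^{(1)}$ |
|---|---|---|
| none | $0.400$ | $0$ |
| $z=x-w+u$ | $0.464$ | $0$ |
| $z=x+u$ | $0.156$ | $0.156$ |

In the second row, working in the original coordinates, $\Xi=\frac1{35}\left[\begin{smallmatrix}34&29\\29&34\end{smallmatrix}\right]$. Zero regret is attained by $P_R=\operatorname{diag}(0,\frac17)$ and $P_M=\Xi-\operatorname{diag}(\frac17,0)$. Their difference is supported on the direction $(1,1)$, which $z$ does not measure.

In the third row, Remark 2 applies and short keys are asymptotically useless. Here $V=3/8$ and $a=(0.5,\,0.68)$. By Theorem 4 and (6), a key of $3\sqrt n$ nats lowers the asymptotic regret from $0.156$ to at most $1.18\,\Phi(-\sqrt6)<0.009$.

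Finally, keep $z=x+u$, let the sender observe only $s=x$, and set $\delta=25/16$. Then $A=\delta B=1$ and $\Xi=1/2$. By Corollary 7, the limiting regret is exactly $\Phi(-\kappa\sqrt{2/3})$. It falls from $0.5$ without a key to $0.207$, $0.051$, and $0.007$ at $\kappa=1,2,3$.

## V. Conclusions and Future Work

Without a key, common side information enters the quadratic Gaussian privacy game only through a conditional covariance. With a key, and a sender that does not observe the side information, it decides whether the ideal cost takes one bit or a key growing faster than $\sqrt n$. A semidefinite program tells the two cases apart, and keys between one bit and $o(\sqrt n)$ bits are all asymptotically equivalent. For scalar observations, the trade-off at the scale $\sqrt n$ is an explicit function of the dispersion of the side-information channel. Finding the exact trade-off when the sender observes both $x$ and $w$ remains open. So does replacing the exponentially large family of rotations in Theorem 4 by an efficient construction.
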